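# SHARP NONASYMPTOTIC BOUNDS FOR $L_1$ ESTIMATION OF DENSITIES OF BOUNDED VARIATION IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

We determine the $L_1$ minimax risk for densities on the $d$-dimensional unit cube with total variation at most $B$. The upper and lower bounds agree up to universal constants for all $B$, all $d$ and all sample sizes $n$. We do the same for the best kernel estimator. Kernel estimators, which are optimal on the line, need a sample size exponential in $d$, whereas a polynomial sample size suffices for a minimum distance estimator that does not use $B$.

*Subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Bounded variation, $L_1$ estimation, minimax risk, kernel estimator, high dimension, nonasymptotic bound.

**1. Introduction.** Let $V_{B,d}$ be the class of densities $f$ on $Q=(0,1)^d$ with $V(f)\le B$, where $B>0$ and

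$$V(f)=\sup\Big\{\int_Q f\,\operatorname{div}w:\ w\in C_c^1(Q;\mathbb R^d),\ |w|\le1\Big\}$$

is the total variation. Here $|\cdot|$ is the Euclidean norm, so $V(f)=\int|\nabla f|$ for smooth $f$. Members of the class may be discontinuous and, if $d\ge2$, unbounded. Given i.i.d. observations $X_1,\dots,X_n$ from $f$, the minimax risk is

$$R_{n,B,d}=\inf_{f_n}\sup_{f\in V_{B,d}}E\int_Q|f_n-f|.$$

Datta (1992, Theorem 3) showed that the estimator with kernel $K$ and a suitable bandwidth gives

$$R_{n,B,1}\le2(k_1k_2)^{1/3}(2B+1)^{1/3}n^{-1/3}\quad\text{for all }n,\tag{1.1}$$

where $k_1=\int|x|K$ and $k_2=\int K^2$. He concluded that, for $B\ge5$, kernel estimators are minimax optimal in both $n$ and $B$. For later nonasymptotic $L_1$ bounds on the line, see Baraud, Halconruy and Maillard (2022).

For fixed $d$ the rate $n^{-1/(d+2)}$ is classical. Holmström and Klemelä (1992) bounded the $L_1$ error of kernel estimators for Sobolev densities. De, Long and Servedio (2018) obtained the rate, up to logarithms, for a class which allows jumps. The constants in these results depend on $d$. McDonald (2017) let $d$ grow and found kernel estimators to be optimal, but he treated smoother classes, $L_p$ loss with $p\ge2$, and $n$ beyond a threshold depending on $d$. To our knowledge, the joint dependence of $R_{n,B,d}$ on its three arguments has not been determined.

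In Section 2 we determine it. Throughout, $s=nB^2$ and

$$\rho=\begin{cases}1,& s\le ed,\\[2pt] \Big(\dfrac{\log s}{\log(ed/\log s)}\Big)^{1/2},& ed<s\le e^d,\\[6pt] \sqrt d\,s^{1/(d+2)},& s>e^d.\end{cases}$$

We prove that, with a universal constant $C$,

$$\frac1{1600}\min\Big(1,\frac B\rho\Big)\le R_{n,B,d}\le C\min\Big(1,\frac B\rho\Big)\quad\text{for all }n,B,d.\tag{1.2}$$

Whenever $s\ge1$, the upper bound is attained by one estimator which does not depend on $B$.

In Section 3 we consider the minimax risk $R^{\rm lin}_{n,B,d}$ among estimators of the form $n^{-1}\sum_jK(x,X_j)$. The kernel may take negative values and vary with the location. With $m=\max(1,s^{1/(d+2)})$, we prove that

$$\frac1{500}\min\Big(1,\frac Bm\Big)\le R^{\rm lin}_{n,B,d}\le4\min\Big(1,\frac Bm\Big)\quad\text{for all }n,B,d.\tag{1.3}$$

Thus (1.1) extends to all dimensions, but its optimality is not uniform in $d$. For large $n$, every kernel loses a factor of order $\sqrt d$. To reach a small fixed risk $\varepsilon$ in high dimension, kernel estimators need exponentially many observations, while the necessary and sufficient number is $d^{\Theta(B^2/\varepsilon^2)}$.

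Section 4 gives a scale invariant bound for individual densities on $\mathbb R^d$. It extends Datta's Theorem 1 and Corollary 1 beyond monotone densities. We have not optimized the numerical constants, and we do not claim to improve the one in (1.1).

**2. Bounds for the class $V_{B,d}$.** For $k\in\mathbb Z_+^d=\{0,1,\dots\}^d$, let $e_k(x)=\prod_{l:k_l>0}\sqrt2\cos(\pi k_lx_l)$. These functions form an orthonormal basis of $L_2(Q)$. For $t\ge1$, let $T_t$ be the span of $\{e_k:|k|<t\}$ and let $N(t)$ be its dimension. In particular, $T_1$ consists of the constants.

Extend each function $u$ on $Q$ to be even and 2-periodic in every coordinate. Put $P_hu(x)=Eu(x+hZ)$, where $Z$ is standard normal in $\mathbb R^d$. The kernel $K_h(x,y)$ of $P_h$ on $Q\times Q$ is the reflected Gaussian kernel. It is symmetric and nonnegative, it integrates to 1 in each variable, and $P_he_k=e^{-\pi^2h^2|k|^2/2}e_k$.

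We begin with a standard estimate of the type used by Ledoux (1994).

LEMMA 1. *For $u\in L_1(Q)$ and $h>0$,*

$$\iint K_h(x,y)|u(x)-u(y)|\,dx\,dy\le(2/\pi)^{1/2}hV(u).$$

PROOF. If $V(u)<\infty$, there are smooth $u_j\to u$ in $L_1$ with $V(u_j)\to V(u)$ [Ambrosio, Fusco and Pallara (2000), Theorem 3.9]. So we may take $u$ smooth with integrable gradient. Its extension is then locally in $W^{1,1}$. By symmetry and periodicity, the left side equals

$$2^{-d}E\int_{(-1,1)^d}|u(x+hZ)-u(x)|\,dx\le2^{-d}h\int_{(-1,1)^d}E|Z\cdot\nabla u(x)|\,dx.$$

Now use $E|Z\cdot z|=(2/\pi)^{1/2}|z|$. □

Write $\operatorname{sgn}z=1$ for $z>0$ and $\operatorname{sgn}z=-1$ otherwise. For a finite signed measure $\nu$ on $Q$, define the seminorm

$$\|\nu\|_{[t]}=\sup_{p\in T_t}\Big|\int\operatorname{sgn}(p)\,d\nu\Big|.$$

Integrable functions are identified with measures. The next lemma shows that this seminorm controls the $L_1$ norm, with no dependence on $d$.

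LEMMA 2. *Let $u\in L_1(Q)$ and $v=\operatorname{sgn}(u)|u|^{1/2}$, and let $p$ be the orthogonal projection of $v$ on $T_t$. Then*

$$\|v-p\|_2^2\le V(u)/t\tag{2.1}$$

*and*

$$\|u\|_1\le\|u\|_{[t]}+2V(u)/t.\tag{2.2}$$

PROOF. Considering equal and opposite signs separately gives $(v(x)-v(y))^2\le2|u(x)-u(y)|$. Take $h=1/t$. By the eigenfunction expansion and Lemma 1,

$$(1-e^{-\pi^2/2})\|v-p\|_2^2\le\int v\,(v-P_hv)=\frac12\iint K_h(x,y)(v(x)-v(y))^2\,dx\,dy\le\Big(\frac2\pi\Big)^{1/2}\frac{V(u)}t.$$

This proves (2.1). On the set $A=\{u\operatorname{sgn}(p)<0\}$ we have $vp\le0$, and hence $|u|=v^2\le(v-p)^2$. Therefore

$$\|u\|_1-\int u\operatorname{sgn}(p)=2\int_A|u|\le2\|v-p\|_2^2,$$

which gives (2.2). □

Let $\mu_n$ be the empirical measure. We use two classical facts [Dudley (1978); Devroye and Lugosi (2001), Chapters 3 and 4]. First, the sets $\{p>0\}$, with $p$ in a vector space of dimension $N$, have VC dimension at most $N$. Second, the expected uniform deviation of $\mu_n$ from the true law over such a class is at most a universal multiple of $(N/n)^{1/2}$. Hence, for a universal $c_0$ and every density $f$,

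$$E\|f-\mu_n\|_{[t]}\le c_0\delta(t),\qquad\delta(t)=(N(t)/n)^{1/2}.\tag{2.3}$$

The supremum is measurable, because each $p\in T_t$ is a uniform limit from below of elements with rational coefficients.

Put $a=c_0+2$. For a density $g$, let

$$D(g)=\sup_{t\ge1}\big(\|g-\mu_n\|_{[t]}-a\delta(t)\big)_+,\qquad\Lambda(g)=\inf_{t\ge1}\Big\{\frac{V(g)}t+a\delta(t)\Big\},\qquad J=D+2\Lambda.$$

Since $L_1\times\mathbb R$ is separable, the densities of finite variation contain a sequence $\mathcal G$ which is dense for the metric $\|g-g'\|_1+|V(g)-V(g')|$. The functional $J$ is continuous in this metric. Define $\tilde f_n$ to be the first member of $\mathcal G$ at which $J$ is within $n^{-1/2}$ of its infimum.

THEOREM 1. *For all $n$ and $d$, and every density $f$ on $Q$,*

$$E\|\tilde f_n-f\|_1\le\inf_g\inf_{t\ge1}\Big\{3\|f-g\|_1+\frac{5V(g)}t+5a\Big(\frac{N(t)}n\Big)^{1/2}\Big\},$$

*where $g$ ranges over the densities of finite variation.*

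PROOF. Let $g_1,g_2$ be such densities and let $t_1,t_2\ge1$. Applying (2.2) with $t=\max(t_1,t_2)$ gives

$$\|g_1-g_2\|_1\le D(g_1)+D(g_2)+2a\delta(t)+2V(g_1)/t_1+2V(g_2)/t_2.$$

Since $\delta(t)\le\delta(t_1)+\delta(t_2)$, it follows that $\|g_1-g_2\|_1\le J(g_1)+J(g_2)$. In particular, $\|\tilde f_n-g\|_1\le2J(g)+n^{-1/2}$. Also $D(g)\le D(f)+\|f-g\|_1$, so

$$\|\tilde f_n-f\|_1\le3\|f-g\|_1+4\Lambda(g)+2D(f)+n^{-1/2}.\tag{2.4}$$

Changing one observation changes $\|f-\mu_n\|_{[t]}$ by at most $2/n$. By the bounded difference inequality, this variable exceeds its mean by $z$ with probability at most $e^{-nz^2/2}$. With (2.3) we get, for $y\ge0$,

$$P\big(\|f-\mu_n\|_{[t]}>a\delta(t)+y\big)\le e^{-2N(t)}e^{-ny^2/2}.$$

The spaces $T_t$ are nested, so there is at most one of each dimension. Summing over them and integrating in $y$,

$$ED(f)\le(e^2-1)^{-1}\Big(\frac{\pi}{2n}\Big)^{1/2}\le\tfrac12n^{-1/2}.$$

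As $\Lambda(g)\ge2n^{-1/2}$, the result follows from (2.4). □

THEOREM 2. *The bounds (1.2) hold with $C=125(1+a)$. If $nB^2\ge1$, the upper bound holds for the maximum risk of $\tilde f_n$ over $V_{B,d}$.*

The proof needs a count of frequencies and a lower bound. The three regimes in the count are familiar from the approximation numbers of Sobolev embeddings [Kühn, Mayer and Ullrich (2016)].

LEMMA 3. (i) *If $s\ge1$, there is $t\ge\max(1,\rho/25)$ with $t^2N(t)\le s$.*

(ii) *For every $s>0$, there is a set $\Gamma\subset\mathbb Z_+^d\setminus\{0\}$ with at least $s/(e\rho^2)$ elements, all of norm at most $5\rho$.*

PROOF. If $s\ge1$, the inequality $t^2N(t)\le s$ holds at $t=1$. So it needs checking only when the chosen $t$ exceeds 1.

For $s\le ed$, take $t=1$ and let $\Gamma$ consist of the $d$ coordinate vectors.

For $ed<s\le e^d$, choose $x\in(1,d]$ with $(ed/x)^x=s$, and put $y=\log(ed/x)\ge1$. Then $s\ge e^x$ and $\rho^2=xy/(y-\log y)\in[x,2x]$. Take $t=\max(1,\sqrt x/2)$. If $t>1$, then $|k|<t$ implies $\sum k_l\le q=\lfloor x/4\rfloor$. Hence

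$$N(t)\le\binom{d+q}q\le\Big(\frac{2ed}q\Big)^q\le\Big(\frac{8ed}x\Big)^{x/4}=8^{x/4}s^{1/4}\le s^{4/5},$$

while $t^2=x/4\le e^{x/5}\le s^{1/5}$. Let $\Gamma$ consist of the vectors in $\{0,1,2,3\}^d$ with exactly $q'=\lceil x\rceil$ nonzero entries. Their norms are at most $3\sqrt{2x}\le5\rho$. Their number is $3^{q'}\binom d{q'}\ge(ed/q')^{q'}\ge s$.

For $s>e^d$, we have $m=s^{1/(d+2)}\ge e^{1/3}$ and $\rho=m\sqrt d$. Take $t=\max(1,\rho/25)$. If $t>1$, put $\lambda=d/(20t^2)$. Then

$$N(t)\le e^{\lambda t^2}\Big(\sum_{l\ge0}e^{-\lambda l^2}\Big)^d\le\Big[e^{1/20}\Big(1+\frac{\sqrt{5\pi}}{25}m\Big)\Big]^d\le(0.93m)^d,$$

so $t^2N(t)\le d(0.93)^ds/625\le s$. Finally, $\Gamma=\{1,\dots,\lceil m\rceil\}^d$ has at least $m^d\ge s/\rho^2$ elements, of norm at most $2\rho$. □

LEMMA 4. *If $\Gamma\subset\mathbb Z_+^d\setminus\{0\}$ has $M\ge1$ elements, all of norm at most $L$, then*

$$R_{n,B,d}\ge\frac\varepsilon{64},\qquad\text{where }\ \varepsilon=\min\Big\{\frac12,\ \frac B{5L},\ \Big(\frac M{8n}\Big)^{1/2}\Big\}.$$

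PROOF. We use the hypercube method of Assouad (1983). The functions $\psi_k(x)=\sqrt2\sin(2\pi k\cdot x)$, $k\in\Gamma$, are orthonormal, and so are the corresponding cosines. With $b=(2M)^{-1/2}$ and $\omega\in\{-1,1\}^\Gamma$, put

$$G_\omega=b\sum_{k\in\Gamma}\omega_k\psi_k,\qquad f_\omega=1+\varepsilon\sin G_\omega.$$

Reflection in the center of $Q$ changes the sign of $G_\omega$, so $f_\omega$ is a density. Moreover,

$$V(f_\omega)\le\varepsilon\|\nabla G_\omega\|_2\le\sqrt2\pi\varepsilon L\le B.$$

We may truncate any estimator $f_n$ to $[1-\varepsilon,1+\varepsilon]$ without increasing its loss at these densities. By Bessel's inequality,

$$\|f_n-f_\omega\|_1\ge\frac{\|f_n-f_\omega\|_2^2}{2\varepsilon}\ge\frac1{2\varepsilon}\sum_{k\in\Gamma}\Big(\int(f_n-f_\omega)\psi_k\Big)^2.\tag{2.5}$$

Fix $k$ and the signs $\omega_l$, $l\ne k$. Let $f_\pm$ correspond to $\omega_k=\pm1$, and put $G'=b\sum_{l\ne k}\omega_l\psi_l$. We have $\int(f_+-f_-)^2/f_-\le8\varepsilon^2b^2\le1/(2n)$. The two laws of the sample therefore have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$. Thus the expectation of the $k$th square in (2.5), averaged over $\omega_k$, is at least $\Delta^2/8$, where

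$$\Delta=\int(f_+-f_-)\psi_k=2\varepsilon\int\psi_k\sin(b\psi_k)\cos G'.$$

Now average over the remaining signs. Since $|b\psi_l|\le M^{-1/2}$, the average of $\cos G'$ is

$$\prod_{l\ne k}\cos(b\psi_l)\ge\Big(1-\frac1{2M}\Big)^{M-1}\ge\frac12.$$

Also $\psi_k\sin(b\psi_k)\ge\frac56b\psi_k^2$. So the average of $\Delta$ is at least $\frac56\varepsilon b$, and that of $\Delta^2$ is at least $\varepsilon^2/(4M)$. Summing over $k$ in (2.5), the average risk is at least $\varepsilon/64$. □

PROOF OF THEOREM 2. The lower bound follows from Lemmas 3(ii) and 4, which give $\varepsilon\ge\min(1,B/\rho)/25$.

If $s\ge1$, take $t$ from Lemma 3(i), so that $\delta(t)\le B/t$. Theorem 1 with $g=f$ bounds the risk by $5(1+a)B/t\le CB/\rho$. If $s<1$, use the estimator $f_n\equiv1$. By (2.2) with $t=1$,

$$\|f-1\|_1\le2B.\tag{2.6}$$

Both estimators are densities, so their loss is also at most 2. □

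COROLLARY 1. *There are universal constants $c_1,c_2>0$ with the following property. Fix $B$ and $0<\varepsilon<\min(1,B)/1600$. For all large $d$, the smallest $n$ with $R_{n,B,d}\le\varepsilon$ lies between $d^{c_1B^2/\varepsilon^2}$ and $d^{c_2B^2/\varepsilon^2}$.*

PROOF. For the upper bound, use Theorem 1 with $t=10B/\varepsilon$ and $N(t)\le(d+1)^{t^2}$. For the lower bound, $R_{n,B,d}\le\varepsilon$ forces $\rho\ge B/(1600\varepsilon)>1$. On the other hand, $n\le d^\beta$ implies $\limsup_{d\to\infty}\rho^2\le\max(1,\beta)$. □

REMARK 1. Klivans, O'Donnell and Servedio (2008) passed from the Gaussian surface area of a set to its noise sensitivity, and from there to polynomial threshold functions. Pesenti, Slot and Wiedmer (2026) sharpened the related $L_1$ approximation bound. Lemma 2 applies this line of argument to the signed square root of $u$. That is the Mazur map, which Matoušek (1997) used to change the exponent in Poincaré inequalities. Here it removes any need for a bound on the density.

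REMARK 2. Minimum distance estimation over VC classes goes back to Yatracos (1985). Gerber, Jiang, Polyanskiy and Sun (2023) combined it with an inequality comparing the $L_1$ and half-space distances. The positive parts in $D$ follow Goldenshluger and Lepski (2011). We make no claim that $\tilde f_n$ can be computed efficiently.

**3. Bounds for kernel estimators.** Let $K$ be any real function in $L_1(Q\times Q)$, possibly depending on $n$, $B$ and $d$, and let

$$\hat f_n(x)=\frac1n\sum_{j=1}^nK(x,X_j).$$

This covers integrable kernels of any order with any nonrandom bandwidth matrix, as well as boundary kernels, histograms and series estimators. Write $r$ for the maximum risk of $\hat f_n$ over $V_{B,d}$, so that $R^{\rm lin}_{n,B,d}=\inf_Kr$. Put $Kg(x)=\int K(x,y)g(y)\,dy$.

THEOREM 3. *The bounds (1.3) hold. The upper bound is attained by $K=K_{2/m}$ if $m\ge2$, and by $K\equiv1$ otherwise.*

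For the lower bound we integrate $K$ against a function concentrated near the diagonal. A small bias forces this integral to be near 1, and a small variation term keeps it away from 1. We need one lemma for each.

LEMMA 5. *For every complex-valued Lipschitz function $g$ on $Q$,*

$$\|Kg-g\|_1\le3r\Big(\|g\|_1+B^{-1}\int|\nabla g|\Big).$$

PROOF. By Jensen's inequality, $\|Kf-f\|_1\le r$ for bounded $f\in V_{B,d}$. Suppose $g\ge0$ is not identically zero, and let $M=\|g\|_1+V(g)/B$. Both 1 and $g/M+1-\|g\|_1/M$ belong to $V_{B,d}$. Hence $\|Kg-g\|_1\le2rM$. The same bound holds for real $g$, since $M$ is additive over the positive and negative parts. Separating real and imaginary parts costs a further factor $\sqrt2$. □

LEMMA 6. *Let $\Psi:\mathbb R^d\to[-1,1]$ be measurable and 1-periodic in each coordinate, with $\int_Q|\Psi|\le w$ for some $w>0$. Then*

$$\Big|\iint K(x,y)\Psi(x-y)\,dx\,dy\Big|\le(1+r)w+8r\max(1,\sqrt{2nw}).$$

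PROOF. Let the $X_j$ be uniform on $Q$, and let $\sigma_j$ be independent random signs. Put

$$K^0(x,y)=K(x,y)-K1(x),\qquad U(x)=\frac1n\sum_j\sigma_jK^0(x,X_j).$$

By symmetrization,

$$\int E|U(x)|\,dx\le2E\|\hat f_n-K1\|_1\le4r.$$

Let $\lambda=1/\max(1,\sqrt{2nw})$. Fix $x$ with $K(x,\cdot)$ integrable, and set $\theta(y)=\arcsin(\lambda\Psi(x-y))$. By independence,

$$E\Big[U(x)\exp\Big(i\sum_j\sigma_j\theta(X_j)\Big)\Big]=i\lambda\Big(\int K^0(x,y)\Psi(x-y)\,dy\Big)\Big(\int\cos\theta\Big)^{n-1}.$$

Since $\int\cos\theta\ge1-\lambda^2w\ge1-1/(2n)$, the last factor is at least $1/2$. Therefore

$$\Big|\int K^0(x,y)\Psi(x-y)\,dy\Big|\le\frac2\lambda E|U(x)|.$$

Integrating in $x$ gives $8r/\lambda$. The remaining term is $(\int K1)(\int\Psi)$, which is at most $(1+r)w$ in absolute value. □

PROOF OF THEOREM 3. We start with the upper bound. Both proposed estimators are densities, so their loss is at most 2. If $m<2$, use (2.6). If $m\ge2$, let $h=2/m$. Lemma 1 bounds the integrated bias by $2B/m$. For every $y$,

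$$\int K_h(x,y)^2\,dx\le\Big(1+2\sum_{l\ge1}e^{-\pi^2h^2l^2}\Big)^d\le\Big(1+\frac1{\sqrt\pi h}\Big)^d\le m^d.$$

By the Cauchy–Schwarz inequality, $E\|\hat f_n-E\hat f_n\|_1\le(m^d/n)^{1/2}=B/m$. This proves the upper bound.

For the lower bound, let $\xi_l,\eta_l$ be independent standard normal variables, and put

$$G(x)=\frac{3m}{\sqrt d}\sum_{l=1}^d(\xi_l\cos2\pi x_l+\eta_l\sin2\pi x_l),\qquad\gamma(z)=\frac{9m^2}d\sum_{l=1}^d(1-\cos2\pi z_l).$$

Then $\operatorname{cov}(G(x),G(y))=9m^2-\gamma(x-y)$. Furthermore, $\nabla G(y)$ is independent of $G(y)$, and $E|\nabla G(y)|^2=36\pi^2m^2$.

Let $\tau$ be independent of $G$, with density proportional to $z^{-4}\sin^4(z/4)$. Then $E\tau^2=12$. The characteristic function $\kappa$ of $\tau$ is a multiple of the fourfold convolution of $1_{[-1/4,1/4]}$, so it vanishes outside $[-1,1]$. Define the random smooth functions

$$g(y)=\exp\big\{(\tau-i)G(y)-\tfrac92m^2\tau^2\big\},\qquad\varphi(x)=e^{iG(x)}.$$

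They satisfy

$$|\varphi|=1,\qquad E|g(y)|=1,\qquad E|\nabla g(y)|=E\sqrt{1+\tau^2}\;E|\nabla G(y)|\le68m.\tag{3.1}$$

Given $\tau$, weighting the law of $G$ by $|g(y)|$ makes $G(x)-G(y)$ normal with mean $-\tau\gamma(x-y)$ and variance $2\gamma(x-y)$. Hence

$$E\,\varphi(x)g(y)=\Psi(x-y),\qquad\text{where }\ \Psi=e^{-\gamma}\kappa(\gamma).$$

Let $A=\iint K(x,y)\Psi(x-y)\,dx\,dy$. As $\Psi(0)=1$, Fubini's theorem, Lemma 5 and (3.1) give

$$|A-1|=\Big|E\int\varphi\,(Kg-g)\Big|\le3r(1+68m/B).\tag{3.2}$$

On $[-\frac12,\frac12]^d$ we have $\gamma(z)\ge72m^2|z|^2/d$. Within this cube, $\Psi$ therefore vanishes outside the ball of radius $(d/(72m^2))^{1/2}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so

$$\int_Q|\Psi|\le\Big(\frac{2\pi e}{72m^2}\Big)^{d/2}\le(2m)^{-d}\le\tfrac12m^{-d}.$$

Since $nm^{-d}\le m^2/B^2$, Lemma 6 with $w=m^{-d}/2$ yields

$$|A|\le(1+r)/2+8r\max(1,m/B).\tag{3.3}$$

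Together, (3.2) and (3.3) give $1/2\le216\,r\max(1,m/B)$. □

COROLLARY 2. *If $R^{\rm lin}_{n,B,d}\le\varepsilon<\min(1,B)/500$, then $n\ge B^{-2}\big(B/(500\varepsilon)\big)^{d+2}$. If $n>\max(e^d/B^2,B^d)$, the ratio $R^{\rm lin}_{n,B,d}/R_{n,B,d}$ lies between two positive universal multiples of $\sqrt d$.*

PROOF. In the first case, (1.3) forces $m\ge B/(500\varepsilon)>1$. In the second, $B\le m$ and $\rho=m\sqrt d$, so the claim follows from (1.2) and (1.3). □

REMARK 3. An estimator whose bandwidth is chosen from the data is not linear, and the lower bound of Theorem 3 does not cover it.

**4. Bounds for individual densities.** Now let $f$ be a density on $\mathbb R^d$. In this section $V(f)$ is the variation over all of $\mathbb R^d$, and $V(f;I)$ is the variation within an open cube $I$.

Tile $\mathbb R^d$, up to a null set, by open cubes $I$ of side $h$. For a finite signed measure $\nu$, let $\nu_I$ be the image of $\nu|_I$ under the translation and dilation taking $I$ to $Q$. Put

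$$J_h(g)=\sum_I\|(g-\mu_n)_I\|_{[\sqrt d]}+\frac{2hV(g)}{\sqrt d}.$$

Given $\eta>0$, choose a density $\tilde f_{n,h}$ at which $J_h$ is within $\eta$ of its infimum, using a dense sequence as in Section 2.

THEOREM 4. *For all $n$, $d$ and $h$,*

$$E\|\tilde f_{n,h}-f\|_1\le\frac{12hV(f)}{\sqrt d}+3a\Big(\int f^{1/2}\Big)\Big(\frac{32^d}{nh^d}\Big)^{1/2}+\eta.$$

PROOF. Assume the right side is finite. For integrable $u$, the variation of $u_I$ on $Q$ is $hV(u;I)$, and $\sum_IV(u;I)\le V(u)$. Summing (2.2) over the cubes therefore gives

$$\|\tilde f_{n,h}-f\|_1\le J_h(\tilde f_{n,h})+J_h(f)\le2J_h(f)+\eta.\tag{4.1}$$

Write

$$q_I=\int_If,\qquad S_I=\int_If^{1/2},\qquad b_I=\frac{hV(f;I)}{\sqrt d},\qquad Y_I=E\|(f-\mu_n)_I\|_{[\sqrt d]}.$$

Clearly $Y_I\le2q_I$. For a second bound, note that $N(\sqrt d)\le\binom{2d}d\le4^d$. Condition on the number $n_I$ of observations in $I$ and apply (2.3) to get

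$$Y_I\le\frac{c_0}nE(4^dn_I)^{1/2}+E\Big|\frac{n_I}n-q_I\Big|\le a\Big(\frac{4^dq_I}n\Big)^{1/2}.\tag{4.2}$$

Let $v=f_I^{1/2}$. Since $|e_k|\le2^{d/2}$, each cosine coefficient of $v$ is at most $(2/h)^{d/2}S_I$ in absolute value. By (2.1),

$$q_I=\|v\|_2^2\le(8/h)^dS_I^2+b_I.$$

So either $q_I\le2b_I$ or $q_I\le2(8/h)^dS_I^2$. Use $Y_I\le2q_I$ in the first case and (4.2) in the second. In both cases,

$$Y_I\le4b_I+\sqrt2\,aS_I\Big(\frac{32^d}{nh^d}\Big)^{1/2}.$$

Sum over $I$ and substitute in (4.1). □

COROLLARY 3. *Suppose $V(f)\le B$ and $\int f^{1/2}\le S$. Take $h=32\big(dS^2/(nB^2)\big)^{1/(d+2)}$ and $\eta=hB/\sqrt d$. Then, for a universal constant $C'$ and all $n$ and $d$,*

$$E\int_{\mathbb R^d}|\tilde f_{n,h}-f|\le\frac{C'}{\sqrt d}\Big(\frac{B^dS^2}n\Big)^{1/(d+2)}.$$

PROOF. Each term in Theorem 4 is at most a universal multiple of $hB/\sqrt d$, and $d^{1/(d+2)}<2$. □

REMARK 4. The product $V(f)^d(\int f^{1/2})^2$ is unchanged by dilations. A nonincreasing density on $[0,\infty)$ has $V(f)\le2f(0)$, so Corollary 3 recovers the bound of Datta's Corollary 1 up to its constant.

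REMARK 5. The factor $d^{-1/2}$ in Corollary 3 cannot be improved by any estimator. Take the densities used for the lower bound of Theorem 2 over $V_{d,d}$, and extend them by zero. They are bounded by $3/2$ and the boundary of $Q$ has area $2d$, so $V(f)\le4d$ and $\int f^{1/2}\le1$. For large $n$, every estimator has risk at least

$$\frac1{6400\sqrt d}\Big(\frac{(4d)^d}n\Big)^{1/(d+2)}$$

at one of them.
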